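# The Exact Range of Nondecreasing Inertial Parameters for a Projective Parallel Subgradient Extragradient-Line Algorithm in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai, Peeyada, Cholamjiak and Dutta proved strong convergence of a projective inertial parallel algorithm for variational inequalities with a common solution, assuming $\sum\alpha_k\|x_k-x_{k-1}\|<\infty$. We determine which nonnegative nondecreasing sequences $\{\alpha_k\}$ make this algorithm succeed for all solvable finite families of monotone Lipschitz operators. In every Hilbert space of dimension at least two, they are exactly those with $\sum(1+\alpha_k)^{-2}=\infty$. In dimension one, all of them do. The main step is a counterexample with two smooth convex functions in the plane, for any prescribed nondecreasing sequence that violates the condition. For planar problems with a bounded feasible set, we also show that a change in the parallel selection rule weakens the condition to $\sum(1+\alpha_k)^{-1}=\infty$, and that this exponent is sharp. The convergence results need only continuous pseudomonotone operators.

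*Keywords.* Variational inequality, strong convergence, shrinking projection, inertial parameter, subgradient extragradient-line algorithm.

## 1. Introduction and Definitions

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. For $B:H\to H$, let $VI(C,B)$ be the set of $x^*\in C$ satisfying

$$\langle Bx^*,x-x^*\rangle\ge0,\qquad\forall x\in C.$$

The operator $B$ is *pseudomonotone* on $C$ if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge0$ for $x,y\in C$. Monotone operators have this property. If $B$ is continuous and pseudomonotone, Minty's lemma [5] states that

$$VI(C,B)=\{x\in C:\langle By,y-x\rangle\ge0\ \ \forall y\in C\},\tag{1}$$

so this set is closed and convex.

Korpelevich's extragradient method [9] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [3] showed that a half-space suffices for the second projection. Alvarez and Attouch [1] studied the inertial extrapolation $w_k=x_k+\alpha_k(x_k-x_{k-1})$ for monotone operators. Takahashi, Takeuchi and Kubota [12] obtained strong convergence by projecting the starting point onto shrinking sets.

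The common solution problem [4] asks for a point of

$$\Psi:=\bigcap_{i=1}^N VI(C,B_i).$$

Suantai et al. [11] combined the above techniques with a line search and a farthest-point selection of the kind used in [2]. For monotone Lipschitz operators with $\Psi\neq\emptyset$, their Theorem 2.2 gives $x_k\to P_\Psi x_1$ provided that

$$\sum_{k}\alpha_k\|x_k-x_{k-1}\|<\infty.\tag{2}$$

For related projection methods, (2) has been replaced by conditions on the parameters alone. Tan, Zhou and Qin [13] allow any $\alpha_k\in[0,1)$. Marques Alves et al. [10] allow any bounded nonnegative sequence, using square summability of the steps. Projection methods without Lipschitz or monotonicity assumptions appear in [6].

We ask how fast $\alpha_k$ may grow in the algorithm of [11], and whether finite dimension, the setting of its applications, permits faster growth. Theorem 2.2 shows that

$$\sum_k(1+\alpha_k)^{-2}=\infty\tag{3}$$

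is sufficient. Its proof is a short refinement of known arguments. Our main result, Theorem 2.3, shows that for nondecreasing parameters (3) is necessary already for two operators in $\mathbb R^2$. Theorem 2.5 goes beyond (3) on the line, and in the plane for bounded $C$ with one operator or a modified selection rule.

We use two classical results.

* **Hardy's inequality** [8]: $\int_0^\infty\big(\frac1s\int_0^s g\big)^2ds\le4\int_0^\infty g^2$ for measurable $g\ge0$.
* **Tychonoff's fixed point theorem** [15]: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

## 2. Main result

Throughout, $B_1,\dots,B_N:H\to H$ are continuous on $H$ and pseudomonotone on $C$, $\Psi\ne\emptyset$, and $\alpha_k\ge0$. We write $d_k=x_k-x_{k-1}$.

**Algorithm 2.1** ([11]). Fix $\gamma,\mu\in(0,1)$ and $x_0,x_1\in H$, and put $C_1=C$. For $k\ge1$, do the following.

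**Step 1.** Put $w_k=x_k+\alpha_kd_k$. For each $i$, let $\tau_k^i$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $y_k^i=P_C(w_k-\tau_k^iB_iw_k)$ satisfies

$$\tau_k^i\|B_iw_k-B_iy_k^i\|\le\mu\|w_k-y_k^i\|.\tag{4}$$

**Step 2.** Put $z_k^i=P_{T_k^i}(w_k-\tau_k^iB_iy_k^i)$, where $T_k^i=\{x:\langle w_k-\tau_k^iB_iw_k-y_k^i,x-y_k^i\rangle\le0\}$.

**Step 3.** Let $\bar z_k$ be one of the points $z_k^i$ farthest from $x_k$.

**Step 4.** Put $C_{k+1}=\{z\in C_k:\|\bar z_k-z\|\le\|w_k-z\|\}$ and $x_{k+1}=P_{C_{k+1}}x_1$.

We call $\{z:\|z_k^i-z\|\le\|w_k-z\|\}$ the *cut* of $B_i$ at $w_k$. We shall also consider the following replacement for Step 3, which changes nothing when $N=1$.

**Step 3′.** Let $\bar z_k$ be one of the points $z_k^i$ farthest from $w_k$.

**Theorem 2.2.** *Algorithm 2.1, with Step 3 or Step 3′, is well defined, and $\{x_k\}$ converges strongly to a point $v$. If $\liminf\alpha_k\|d_k\|=0$, then $v=P_\Psi x_1$. This is the case under (2), and also under (3).*

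*Proof.* **Claim 1.** *Let $B=B_i$, $u_j\to u$, $t_j\in(0,1]$ and $y_j=P_C(u_j-t_jBu_j)$. If $\|u_j-y_j\|/t_j\to0$, then $u\in VI(C,B)$. Moreover, the line search terminates.*

We have $y_j\to u$, so $u\in C$. For $x\in C$, pass to the limit in

$$\langle Bu_j+(y_j-u_j)/t_j,\ x-y_j\rangle\ge0.$$

This proves the first assertion.

Suppose that every $t=\gamma^\ell$ is rejected at $w$. Then $\mu\|w-y_t\|/t<\|Bw-By_t\|$, where $y_t=P_C(w-tBw)\to P_Cw$ as $t\to0$. The right side is bounded, so $w=P_Cw$, and hence the right side tends to zero. Thus $w\in VI(C,B)$ and $y_t=w$, a contradiction.

**Claim 2.** *For $x^*\in\Psi$,*

$$\|z_k^i-x^*\|\le\|w_k-x^*\|,\qquad(1-\mu)\|w_k-y_k^i\|\le\|w_k-z_k^i\|.\tag{5}$$

We omit indices and follow [3]. Since $x^*\in C\subset T$, the projection inequality, (1) and (4) give

$$\begin{aligned}\|z-x^*\|^2&\le\|w-x^*\|^2-\|w-z\|^2+2\tau\langle By,y-z\rangle\\&=\|w-x^*\|^2-\|w-y\|^2-\|y-z\|^2+2\langle w-\tau By-y,z-y\rangle\\&\le\|w-x^*\|^2-\|w-y\|^2-\|y-z\|^2+2\mu\|w-y\|\|y-z\|.\end{aligned}$$

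This proves the first inequality. Since $y=P_T(w-\tau Bw)$, we also have $\|y-z\|\le\mu\|w-y\|$, which proves the second.

**Claim 3.** *$x_k\to v$ and $\sum\|d_k\|^2<\infty$. If $v\in\Psi$, then $v=P_\Psi x_1$.*

By (5), the closed convex sets $C_k$ contain $\Psi$. Hence $\|x_k-x_1\|\le\operatorname{dist}(x_1,\Psi)$. For $j\ge k\ge2$ we have $\langle x_k-x_1,x_j-x_k\rangle\ge0$, and so

$$\|x_j-x_k\|^2\le\|x_j-x_1\|^2-\|x_k-x_1\|^2.$$

All three assertions follow.

**Claim 4.** *If $w_k\to w$ and $\max_i\|w_k-z_k^i\|\to0$ along a subsequence, then $w\in\Psi$.*

Fix $i$. By (5), $y_k^i\to w$, so $w\in C$. If $\tau_k^i$ does not tend to zero, Claim 1 applies along a further subsequence. Otherwise we use the last rejected step $t_k=\tau_k^i/\gamma$, as in [14]. The points $\tilde y_k=P_C(w_k-t_kB_iw_k)$ tend to $w$, and

$$\mu\|w_k-\tilde y_k\|/t_k<\|B_iw_k-B_i\tilde y_k\|\to0.$$

Claim 1 applies again.

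**Claim 5.** *The remaining assertions hold.*

Since $\|\bar z_k-x_{k+1}\|\le\|w_k-x_{k+1}\|$, either selection rule gives

$$\max_i\|w_k-z_k^i\|\le2\alpha_k\|d_k\|+2\|d_{k+1}\|.$$

If $\liminf\alpha_k\|d_k\|=0$, Claims 3 and 4 yield $v=P_\Psi x_1$. Otherwise $\alpha_k\|d_k\|\ge\rho>0$ for large $k$. Then (2) fails, and (3) fails because $\sum\|d_k\|^2<\infty$. ∎

**Theorem 2.3.** *Let $\dim H\ge2$, $N\ge2$ and $\gamma,\mu\in(0,1)$. Suppose that $\{\alpha_k\}$ is nondecreasing from some index on and that $\sum(1+\alpha_k)^{-2}<\infty$. Then there are $\mu$-Lipschitz gradients $B_1,\dots,B_N$ of convex functions with $\Psi=\{c\}$, $c\ne0$, such that Algorithm 2.1 (with Step 3), started at $x_0=x_1=0$, satisfies*

$$\|x_k-c\|\ge\tfrac14\|x_1-c\|\qquad\text{for all }k\ge1.$$

*The set $C$ may be $H$ or any sufficiently large closed ball centered at $0$.*

The iterates will move alternately toward two slowly rising points, in a zigzag resembling that of the Frank–Wolfe method [7]. The first operator sustains this motion. The second starts it and is never selected again.

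*Proof.* It suffices to treat $H=C=\mathbb R^2$ and $N=2$, with $\{w_k\}$ bounded. On $\mathbb R^2\oplus H'$ we then use $(x,x')\mapsto(B_ix,\mu x')$, and we repeat $B_2$ if $N>2$. A large ball $C$ does not alter a bounded run. For $\mu$-Lipschitz operators and $C=\mathbb R^2$, we have $\tau_k^i=1$ and $z_k^i=w_k-B_i(w_k-B_iw_k)$.

We call $p$ the abscissa and $q$ the height of a point $(p,q)$. Put $\theta_k=1/(1+\alpha_k)$ and $\varepsilon_k=(-1)^k$, and let $K$ be a large even integer. In this proof, $o(\cdot)$ refers to $K\to\infty$. All $o(\cdot)$ and $O(\cdot)$ estimates are uniform in $k$ and in the sequence $\xi$ introduced below.

Define

$$t_0=t_1=0,\qquad t_{k+1}=t_k+\alpha_k(t_k-t_{k-1})+\tfrac12,\qquad Y=t_{K-2}-\tfrac12 .$$

Since $\alpha_k\to\infty$, the increments of $t_k$ eventually at least double at each step. Hence $t_k/(t_k-t_{k-1})$ is bounded, $Y\to\infty$, and $t_{K-3}=o(Y)$.

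*The first operator.* Put $s_k=\theta_K^{-1}+k-K$ for $k\ge K$. Let $g=\theta_K$ on $[0,s_K]$ and $g=\theta_k$ on $(s_{k-1},s_k]$ for $k>K$. Set

$$m(s)=\frac2Y\Big(\frac1s\int_0^sg\Big)^2,\qquad m_k=m(s_k),\qquad R(s)=\int_s^\infty m .$$

Then $m$ is nonincreasing, $s^2m(s)$ is nondecreasing, and $m=m_K=2\theta_K^2/Y$ on $(0,s_K]$. Monotonicity of $g$ and Hardy's inequality give

$$Ym_k\ge2\theta_k^2,\qquad YR(0)\le8\Big(\theta_K+\sum_{k>K}\theta_k^2\Big)=o(1).\tag{6}$$

Define $\phi:\mathbb R\to[0,\infty)$ by $\phi(r)=0$ for $r\le0$, by $\phi(R(s))=4m(s)$ for $s>0$, and by

$$\phi(r)=\min\{\nu,\ 4m_K+\mu(r-1)_+\}\qquad\text{for }r\ge R(0).$$

The number $\nu\in[\frac12,1]$ will be chosen in Claim 4 and does not affect $\phi$ on $(-\infty,1]$. The function $\phi$ is continuous and nondecreasing. It is $\mu$-Lipschitz, since its slope on $(0,R(0))$ is $4|m'|/m\le8\theta_K$ almost everywhere.

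Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$, and put

$$B_1(p,q)=\big(\mu(p-\pi(p)),\ -\phi(Y-q)\big).$$

This is the $\mu$-Lipschitz gradient of a separable convex function. With $\bar\mu=\mu(1-\mu)$ and $\psi(r)=\phi(r-\phi(r))$, its extragradient displacement at $w=(p,q)$ is

$$n(w):=-B_1(w-B_1w)=\big(-\bar\mu(p-\pi(p)),\ \psi(Y-q)\big).\tag{7}$$

For $s\ge s_K/2$ and $0\le h\le10$ we have $m(s+h)=m(s)(1+O(1/s))$. Therefore, for such $s$ and $0\le\lambda\le5$,

$$R(s)-\lambda m(s)=R\big(s+\lambda+O(1/s)\big),\qquad\psi(R(s))=4m(s)\big(1+O(1/s)\big).\tag{8}$$

*A candidate trajectory.* Put

$$b_{K-2}=(1,Y-R(s_K)),\qquad b_{K-1}=(-1,Y-R(s_K)),\qquad a_{K-2}=a:=3\theta_K/Y.$$

Let $L_{K-2}$ be the line through $b_{K-2}$ with slope $a$, and let $x_{K-1}$ be its point nearest to $0$. Write $x_k=(p_k,q_k)$. Then

$$p_{K-1}=-aq_{K-1}=-(3+o(1))\theta_K,\qquad\eta:=Y-q_{K-1}=R(s_K)+a(1-p_{K-1})=o(1/Y).$$

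Given $\xi\in X:=\prod_{k\ge K}[0,m_k]$, define successively for $k\ge K$:

* $w_k$ is the point of $L_{k-2}$ with abscissa $\varepsilon_k(1+\xi_k)$, and $Y-r_k$ is its height;
* $x_k=(1-\theta_k)x_{k-1}+\theta_kw_k$, which is equivalent to $w_k=x_k+\alpha_kd_k$;
* $L_{k-1}$ is the line through $x_k$ and $b_{k-1}$, and $\varepsilon_{k-1}a_{k-1}$ is its slope;
* $b_k=w_k+\frac12n(w_k)$.

Thus $L_k$ contains $x_{k+1}$, $x_{k+2}$, $b_k$ and $w_{k+2}$. Let $G_k$ be the closed half-plane above $L_k$. We shall choose $\xi$ and $B_2$ so that these points are the actual iterates.

**Claim 1.** *For every $\xi\in X$ and $k\ge K$, we have $0<r_k<R(0)$ and*

$$p_k=o(1),\qquad0<a_{k-2}\le2\eta,\qquad q_{k-1}\le q_k\le Y,\tag{9}$$

$$\psi(r_k)=(4+o(1))m_k,\qquad r_k-r_{k+2}=(2+o(1))m_k,\qquad\theta_{k+1}|r_{k+1}-r_k|=o(m_k).\tag{10}$$

The abscissas obey $p_k=(1-\theta_k)p_{k-1}+\theta_k\varepsilon_k(1+\xi_k)$. For $\tilde p_k=p_k-\varepsilon_k\theta_k/2$ this gives

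$$|\tilde p_k|\le|\tilde p_{k-1}|+\tfrac12(\theta_{k-1}-\theta_k)+\tfrac12\theta_{k-1}\theta_k+m_k.$$

Summing and using $\sum m_k\le R(0)$, we get $p_k=o(1)$. In particular, the lines $L_k$ are well defined and not vertical.

For the heights we use induction on $k\ge K$. Assume that $a_j>0$ for $K-2\le j\le k-2$, and that $r_j=R(u_j)$ with $|u_j-s_j|\le s_j/2$ for $K\le j<k$. This holds for $k=K$.

Let $K\le j\le k$. The point $b_{j-2}$ has height at most $Y$, because $\psi(r)\le r$ for $r\ge0$. The point $x_j$ lies on the rising segment from $x_{j-1}$ to $b_{j-2}$, whose horizontal length is $1+o(1)$. Hence $q_{j-1}\le q_j\le Y$, $a_{j-2}\le2\eta$ and $q_j-q_{j-1}\ge\theta_ja_{j-2}/2$. Consequently,

$$\sum_{j=K}^k\theta_ja_{j-2}\le2\eta.\tag{11}$$

For $j\in\{K,K+1\}$ we have $r_j=R(s_K)-a_{j-2}\xi_j$, so $r_j=R(u_j)$ with $u_j=s_K+o(1)$. For $j\ge K+2$, the points $w_j$ and $b_{j-2}$ of $L_{j-2}$ have abscissas differing by at most $m_{j-2}\le\frac94m(u_{j-2})$. Thus

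$$r_j=r_{j-2}-\tfrac12\psi(r_{j-2})+O\big(a_{j-2}m(u_{j-2})\big).\tag{12}$$

By (8), $r_j=R(u_j)$ with $u_j=u_{j-2}+2+O(a_{j-2}+1/s_j)$. It follows that

$$|u_k-s_k|=O\Big(1+\sum_{j=K}^k(a_{j-2}+1/s_j)\Big).$$

The right side is $o(s_k)$. Since $\theta_k\le\theta_j$ in this sum, (11) and the Cauchy–Schwarz inequality also give

$$\theta_k|u_k-s_k|=O\Big(\theta_K+\eta+\sum_{j\ge K}\theta_j/s_j\Big)=o(1).$$

The same bounds hold at earlier indices. Moreover, $m(u)=(1+o(1))m_k$ whenever $u=(1+o(1))s_k$. Together with (8) and (12), this proves those relations in (10) that involve only $r_K,\dots,r_k$.

It remains to show that $a_{k-1}>0$. For $k=K$,

$$a_{K-1}=a(1-p_K)/(1+p_K)=(1+o(1))a.\tag{13}$$

For $k>K$, the height of $b_{k-1}$ exceeds $q_k$ by

$$\tfrac12\psi(r_{k-1})+(1-\theta_k)(Y-r_{k-1}-q_{k-1})+\theta_k(r_k-r_{k-1}).$$

The middle term is nonnegative because $a_{k-3}>0$. The other two add up to $(2+o(1))m_{k-1}>0$. This closes the induction.

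**Claim 2.** *There is $\xi\in X$ such that $G_k$ is the cut of $B_1$ at $w_k$ for every $k\ge K$.*

Put $\xi_k'=a_k\psi(r_k)/\bar\mu$. By Claim 1, $0\le\xi'_k\le m_k$. Each $\xi_k'$ depends continuously on finitely many coordinates of $\xi$. Hence $\xi\mapsto\xi'$ is a continuous self-map of the compact convex set $X$ in the product topology, and it has a fixed point.

At a fixed point, (7) gives $n(w_k)=\psi(r_k)(-\varepsilon_ka_k,1)$, an upward normal to $L_k$. Since $L_k$ passes through $w_k+\frac12n(w_k)$, the claim follows. We fix this $\xi$.

**Claim 3.** *For $k\ge K$, the point $x_k$ is the projection of $0$ onto $G_{K-2}\cap\dots\cap G_{k-1}$.*

We first show that $w_l\in G_j$ for $l\ge j+2$.

* If $l-j$ is odd, then $w_l$ has height at least $q_{j+1}$, and $L_j$ is below that height at the abscissa of $w_l$.
* If $l=j+2$, then $w_l\in L_j$.
* If $l-j\ge4$ is even, then by (10) the point $w_l$ is higher than $w_{j+2}$ by at least $m_{j+2}$. Their abscissas differ by at most $m_{j+2}$, and $a_j<1$.

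Since $x_{j+1}\in L_j$, convexity now gives $x_l\in G_j$ for all $l\ge j+1$.

The set $G_{k-2}\cap G_{k-1}$ is the wedge with apex $x_k$ and edges through $w_k$ and $w_{k+1}$. It therefore suffices to prove

$$\langle x_k,w_k-x_k\rangle\ge0,\qquad Q_k:=\langle x_k,w_{k+1}-x_k\rangle\ge0.$$

We have $Q_{K-1}=0$ by the choice of $x_{K-1}$. Also $Q_K>0$, since $p_K=-(2+o(1))\theta_K<0$ and $w_{K+1}-x_K$ is a positive multiple of $(-1,a_{K-1})$.

Let $k\ge K$ and assume $Q_{k-1}\ge0$. The function $F(x)=\langle x,w_k-x\rangle$ satisfies

$$F((1-t)x+tw)=(1-t)F(x)+tF(w)+t(1-t)\|w-x\|^2.$$

Since $F(x_{k-1})=Q_{k-1}$ and $F(w_k)=0$, we obtain

$$F(x_k)\ge\theta_k\|w_k-x_k\|^2\ge\theta_{k+1}\|w_k-x_k\|^2.$$

In particular, the first required inequality holds. Now apply the identity to $x_{k+1}$, using

$$\|w_k-x_k\|^2+\|w_{k+1}-x_k\|^2\ge\tfrac12\|w_k-w_{k+1}\|^2$$

and $2F(w_{k+1})=\|w_k\|^2-\|w_{k+1}\|^2-\|w_k-w_{k+1}\|^2$. This yields

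$$F(x_{k+1})\ge\tfrac12\theta_{k+1}\big(\|w_k\|^2-\|w_{k+1}\|^2\big)-\tfrac12\theta_{k+1}^2\|w_k-w_{k+1}\|^2.$$

Here $\|w_k\|^2-\|w_{k+1}\|^2=O(m_k+Y|r_{k+1}-r_k|)$ and $\|w_k-w_{k+1}\|^2=4+o(1)$. So (6) and (10) give $F(x_{k+1})\ge-(1+o(1))Ym_k$.

By (9) and (10), $\langle x_{k+1},w_{k+2}-w_k\rangle=(2+o(1))Ym_k$. Adding the two estimates, we get $Q_{k+1}\ge(1-o(1))Ym_k>0$. The claim follows by induction.

**Claim 4.** *For suitable $\nu$ and $B_2$, we have $\Psi=\{c\}$ with $c=(o(1),(\frac32+o(1))Y)$, and Algorithm 2.1 generates the points $x_k$, $k\ge K-1$.*

The point $x_{K-1}$ lies below $L_{K-1}$. By (13), its distance from this line is

$$\delta=(2+o(1))a\theta_K=(3+o(1))m_K.$$

Let $w^\circ=(0,\omega)$ be the point below $L_{K-2}$ at distance $\delta$ from it. Then $0<Y-\omega=o(1)$. Put $\nu=\omega/Y$.

Consider the ray from $w^\circ$ in the direction $(-a,1)$ and the ray from $x_{K-1}$ in the direction $(a_{K-1},1)$. By (13) and $p_{K-1}=-aq_{K-1}$, they meet at a point $c=(o(1),(\frac32+o(1))Y)$. Define

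$$B_2x=\frac{2\delta\,(x-c)}{\max\{1,\|x-c\|\}}.$$

This is the gradient of a convex function, with Lipschitz constant $2\delta\le\mu$. We have $B_1c=B_2c=0$ and $\langle B_2x,x-c\rangle>0$ for $x\ne c$. Hence $\Psi=\{c\}$ for every $C$ containing $c$. If $\|w_k-c\|\ge2$, then

$$z_k^2-w_k=2\delta\,\frac{c-w_k}{\|c-w_k\|}.$$

We now follow the algorithm from $x_0=x_1=0$.

*Iterations $k\le K-4$.* Inductively, $x_k=(0,\nu t_k)$. The point $w_k$ lies on the vertical axis, at or above $x_k$, and has height $o(Y)$. So $z_k^1-w_k=(0,\nu)$. Since $\nu>2\delta$, the operator $B_1$ is selected. Its cut is $\{q\ge\nu t_{k+1}\}$, which contains all later points.

*Iteration $K-3$.* Here $w_{K-3}=(0,\nu Y)=w^\circ$ lies directly above $x_{K-3}$. The displacement of $B_1$ is vertical and has length at most $4m_K$. The displacement of $B_2$ has vertical component $(6+o(1))m_K$. Thus $B_2$ is selected, its cut is $G_{K-2}$, and $x_{K-2}$ is the point of $L_{K-2}$ nearest to $0$.

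*Iteration $K-2$.* Since $d_{K-2}=(o(1),(1+o(1))Y)$ and $\alpha_{K-2}\to\infty$, the point $w_{K-2}$ has height above $3Y$. The direction from it to $c$ is $(0,-1)+o(1)$. The cuts of both operators therefore contain $[-1,1]\times[0,Y]$, and so they contain all later points. Hence $x_{K-1}=x_{K-2}$, as required.

*Iteration $K-1$.* Now $w_{K-1}=x_{K-1}$. Since $2\delta>4m_K$, the operator $B_2$ is selected, and its cut is $G_{K-1}$. By Claim 3, the next iterate is $x_K$.

*Iterations $k\ge K$.* The point $x_k$ lies on $L_{k-1}$, strictly below $L_k$. By Claim 2, $\|z_k^1-x_k\|>\|w_k-x_k\|$. On the other hand,

$$x_k-w_k=-(1+o(1))(\varepsilon_k,a_{k-2}),\qquad c-w_k=\big(-\varepsilon_k+o(1),(\tfrac12+o(1))Y\big).$$

Since $Ya_{k-2}=o(1)$ and $Y\delta=o(1)$, we get

$$\langle c-w_k,x_k-w_k\rangle=1+o(1)>\delta\|c-w_k\|.$$

This means $\|z_k^2-x_k\|<\|w_k-x_k\|$. So $B_1$ is selected, and by Claim 3 the next iterate is $x_{k+1}$. This proves Claim 4.

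The sequence $\{w_k\}$ is bounded, and every iterate has height at most $Y$. Hence $\|x_k-c\|\ge(\frac12-o(1))Y$, while $\|x_1-c\|=(\frac32+o(1))Y$. Taking $K$ large completes the proof. ∎

Theorems 2.2 and 2.3 give the following characterization.

**Corollary 2.4.** *Let $\dim H\ge2$ and $N\ge2$, and let $\{\alpha_k\}$ be nonnegative and eventually nondecreasing. The following are equivalent.*

1. *Condition (3) holds.*
2. *Algorithm 2.1 (with Step 3) converges strongly to $P_\Psi x_1$ for every $C$, all starting points, and all monotone Lipschitz $B_1,\dots,B_N$ with $\Psi\ne\emptyset$.*

For example, $\alpha_k=\sqrt{k\log k}$ always succeeds, whereas $\alpha_k=\sqrt k\log k$ fails for a pair of operators on $\mathbb R^2$.

The next theorem shows that the counterexample cannot be moved to the line. For bounded $C$ in the plane, it also cannot be achieved with one operator or with Step 3′ when, for instance, $\alpha_k=k$.

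**Theorem 2.5.** *We have $x_k\to P_\Psi x_1$ in each of the following cases.*

1. *$\dim H=1$, with arbitrary $\alpha_k\ge0$ and either selection rule.*
2. *$\dim H=2$, $C$ is bounded, $\sum(1+\alpha_k)^{-1}=\infty$, and either $N=1$ or Step 3′ is used.*

*Proof.* Translate so that $x_1=0$, and suppose that the limit $v$ is not in $\Psi$. By Theorem 2.2, $\rho_k:=\alpha_k\|d_k\|\ge\rho>0$ for large $k$. We consider only such $k$ and put $\hat d_k=d_k/\|d_k\|$.

Since $d_{k+1}\ne0$, the selected cut excludes $x_k$. Its boundary contains $x_{k+1}$, because otherwise $x_{k+1}$ would minimize the norm on $C_k$. Its inner unit normal $n_k$ therefore satisfies

$$\langle n_k,d_{k+1}\rangle>0,\qquad\langle n_k,x_j-x_{k+1}\rangle\ge0\quad(j>k),\tag{14}$$

$$\tfrac12\|\bar z_k-w_k\|=\langle n_k,d_{k+1}\rangle-\rho_k\langle n_k,\hat d_k\rangle.\tag{15}$$

In case 1, the projections of $0$ onto nested intervals form a monotone sequence. So $n_k=\hat d_{k+1}=\hat d_k$, and (15) gives $\rho\le\|d_{k+1}\|\to0$, a contradiction.

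In case 2, $\sum\|d_k\|=\infty$ and $v\ne0$. Let $(\varrho_k,\varphi_k)$ be polar coordinates of $x_k$, with angles measured from $e=v/\|v\|$. Then $\varrho_k\uparrow\|v\|$ and $\varphi_k\to0$. Let $f$ be the rotation of $e$ through a positive right angle.

**Claim 1.** *Along a subsequence, $\hat d_{k+1}\to f$, and there are indices $j=j(k)>k+1$ such that the direction of $x_j-x_{k+1}$ tends to $-f$.*

The sequence $\{\varrho_k\}$ has finite variation, so $\{\varphi_k\}$ has infinite variation. Since $\{\varphi_k\}$ converges, its positive and negative variations are both infinite. Thus, for every $M>0$, the increments $\varphi_{k+1}-\varphi_k$ have infinite sum over

$$E_M=\{k:\varphi_{k+1}-\varphi_k>M(\varrho_{k+1}-\varrho_k)\}.$$

There are arbitrarily large $k\in E_M$ for which some $j>k+1$ satisfies $\varphi_{k+1}-\varphi_j>M(\varrho_j-\varrho_{k+1})$. Otherwise, consecutive large elements $k<k'$ of $E_M$ would satisfy

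$$\varphi_{k'+1}-\varphi_{k'}\le\varphi_{k'+1}-\varphi_{k+1}+M(\varrho_{k'}-\varrho_{k+1}),$$

and the right sides have bounded partial sums. Choosing such indices with $M\to\infty$ proves the claim.

**Claim 2.** *Along this subsequence, $n_k\to e$, and the polar angle of $n_k$ is eventually at least $\varphi_{k+1}$.*

Use the frame $(f',e')$ obtained by rotating $(f,e)$ through $\varphi_{k+1}$, so that $e'=x_{k+1}/\|x_{k+1}\|$. In this frame write

$$n_k=(\beta_1,\beta_2),\qquad d_{k+1}=(g_1,g_2),\qquad x_j-x_{k+1}=(-h_1,h_2).$$

Claim 1 and the projection inequalities give $g_1,g_2,h_1>0$ and $h_2\ge0$. By (14),

$$\beta_1g_1+\beta_2g_2>0,\qquad\beta_1h_1\le\beta_2h_2.$$

These force $\beta_2>0$. They also give $\beta_1\to0$, since $g_2/g_1\to0$ and $h_2/h_1\to0$. Hence $n_k\to e$.

Suppose that $\beta_1<0$. Take $\epsilon>0$ small, and then $t>0$ small. The point $x_{k+1}-t(f'+\epsilon e')$ lies in the triangle with vertices $x_k,x_{k+1},x_j$, hence in $C_k$. It also lies in the cut, and its norm is smaller than $\|x_{k+1}\|$. This is impossible, so $\beta_1\ge0$.

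**Claim 3.** *Along this subsequence, $\hat d_k\to-f$.*

By (15) and Claims 1 and 2,

$$\langle n_k,\hat d_k\rangle\le\langle n_k,d_{k+1}\rangle/\rho=o(\|d_{k+1}\|).\tag{16}$$

Also $\langle x_k,d_k\rangle\ge0$. So every cluster point of $\hat d_k$ is orthogonal to $e$.

Suppose that $\hat d_k\to f$ along a further subsequence. The polar angle of $\hat d_k$ exceeds $\varphi_k$ by at most a right angle. Claim 2 then gives

$$\langle n_k,\hat d_k\rangle\ge\sin(\varphi_{k+1}-\varphi_k)=(1+o(1))\|d_{k+1}\|/\|v\|,$$

which contradicts (16).

**Claim 4.** *$v\in\Psi$.*

Along the subsequence, (15) gives $\|\bar z_k-w_k\|=o(\rho_k)$. By the selection rule and (5), both $\|z_k^i-w_k\|$ and $\|y_k^i-w_k\|$ are $o(\rho_k)$ for every $i$. Hence

$$\rho_k=\|w_k-x_k\|\le\operatorname{diam}C+o(\rho_k),$$

so $\rho_k$ is bounded along the subsequence. Passing to a further subsequence, $w_k\to v-\rho'f$ with $\rho'>0$. Claim 4 of Theorem 2.2 gives $v-\rho'f\in\Psi$.

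Reversing the orientation gives $v+\rho''f\in\Psi$ for some $\rho''>0$. Since $\Psi$ is convex, $v\in\Psi$, a contradiction. Thus $v\in\Psi$ in both cases, and $v=P_\Psi x_1$ by Claim 3 of Theorem 2.2. ∎

Case 2 allows $\alpha_k=O(k)$. The next example shows that no higher power is allowed.

**Example 2.6.** Let $\beta>1$, $\kappa=\beta/(\beta-1)$ and $\lambda=\mu/(\kappa+2)$. Put $\phi(r)=\lambda\min\{r_+,1\}^\kappa$ and

$$B(p,q)=-\big(\phi(1-p),\phi(1-q)\big)-\lambda(3-p-q)_+(1,1).$$

This is a $\mu$-Lipschitz gradient of a convex function, with $B(2,2)=0$ and $B(1,1)\ne0$.

Let $r_0=1$ and $r_{j+1}=r_j-\frac12\phi(r_j-\phi(r_j))$. Then $r_j-r_{j+1}\asymp r_j^\kappa$, so the increments of $r_j^{1-\kappa}$ lie between two positive constants. Hence $r_j-r_{j+1}\asymp(j+1)^{-\beta}$.

Take $N=1$, $C=\mathbb R^2$, $\alpha_k=Ak^\beta$, $x_1=0$ and $x_0=(-3/A,0)$. For large $A$, induction gives

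$$x_{2j+1}=(1-r_j,1-r_j),\qquad x_{2j+2}=(1-r_j,1-r_{j+1}).$$

Indeed, $\alpha_k\|d_k\|\ge3$, so the coordinate that has just moved is at least $3$ at $w_k$, and the cut advances only the other coordinate. Thus $x_k\to(1,1)\notin\Psi$. Since $\{w_k\}$ is bounded, the same happens when $C$ is a large disc.

## 3. Application to image restoration problems

In the multiple-blur model of [11], an image $x\in\mathbb R^n$ is observed through blurring matrices $A_1,\dots,A_N$, with data $b_1,\dots,b_N$. One seeks a common minimizer over $C$ of the functions $\frac12\|A_ix-b_i\|^2$. Their gradients $B_ix=A_i^T(A_ix-b_i)$ are continuous and monotone, so Theorem 2.2 gives the following.

**Corollary 3.1.** *Suppose that these functions have a common minimizer over $C$, as happens for noise-free observations of an image in $C$. If (3) holds, then Algorithm 2.1 converges to the common minimizer nearest to $x_1$.*

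The experiments in [11] switch from $\alpha_k=0.2$ to an iterate-dependent rule after a fixed number of iterations, which enforces (2). By Corollary 3.1, convergence does not require this switch. The operators in Theorem 2.3 are not affine, so we do not claim that (3) is necessary for least squares problems.

## 4. Conclusions

For nonnegative nondecreasing inertial parameters, we have determined in every Hilbert space when Algorithm 2.1 solves all solvable finite families of monotone Lipschitz variational inequalities. No growth restriction is needed on the line. From dimension two on, the exact condition is $\sum(1+\alpha_k)^{-2}=\infty$. For bounded feasible sets in the plane, selecting the point farthest from $w_k$ instead of $x_k$ raises the critical growth exponent from $1/2$ to $1$.

Our necessity theorem does not cover sequences that fail to be eventually nondecreasing. We have also not determined the critical growth for one operator, or for Step 3′, in dimensions greater than two.

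## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* **9** (2001), 3–11.

[2] P. K. Anh and D. V. Hieu, Parallel hybrid iterative methods for variational inequalities, equilibrium problems, and common fixed point problems, *Vietnam J. Math.* **44** (2016), 351–374.

[3] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* **148** (2011), 318–335.

[4] Y. Censor, A. Gibali, S. Reich and S. Sabach, Common solutions to variational inequalities, *Set-Valued Var. Anal.* **20** (2012), 229–247.

[5] R. W. Cottle and J. C. Yao, Pseudo-monotone complementarity problems in Hilbert space, *J. Optim. Theory Appl.* **75** (1992), 281–295.

[6] B. V. Dinh and D. S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, *J. Comput. Appl. Math.* **302** (2016), 106–117.

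[7] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* **3** (1956), 95–110.

[8] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[9] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* **12** (1976), 747–756.

[10] M. Marques Alves, J. E. Navarro Caballero, M. Geremia and R. T. Marcavillaca, A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities, arXiv:2407.03485.

[11] S. Suantai, P. Peeyada, W. Cholamjiak and H. Dutta, Image deblurring using a projective inertial parallel subgradient extragradient-line algorithm of variational inequality problems, *Filomat* **36** (2022), 423–437.

[12] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* **341** (2008), 276–286.

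[13] B. Tan, Z. Zhou and X. Qin, Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems, arXiv:2004.04326.

[14] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* **38** (2000), 431–446.

[15] A. Tychonoff, Ein Fixpunktsatz, *Math. Ann.* **111** (1935), 767–776.
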